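# When Is Support Vector Ranking Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bipartite ranking the pairwise hinge risk is minimized by a step function, and the resulting ties are the accepted reason for calling the RankSVM inconsistent. A ranking function fitted with a Gaussian or polynomial kernel has no ties, however, so this argument does not determine its AUC. This paper analyzes the fitted function. Its limiting performance is governed by a single number $\beta$, the largest increase in the minimal hinge risk caused by forcing a step at a prescribed point of the optimal ROC curve. For arbitrary class densities with common support and a wide range of tuning parameters, the excess ranking risk is asymptotically at most $4\beta\log^2(e/\beta)$, and the power of $\beta$ cannot be improved. When the likelihood ratio is continuously distributed, the RankSVM is consistent if and only if $\beta=0$. This holds exactly when some minimizer of the hinge risk ranks optimally, and it fails for generic distributions. The inconsistency can nevertheless be far smaller than the step function suggests. For well separated normal classes, the step function misranks $\sinh 1\approx1.175$ times as often as the optimal ranking, whereas the ratio for the RankSVM tends to one faster than any inverse power of the separation.

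Keywords: AUC, Bipartite ranking, Hinge loss, Peierls barrier, Ranking consistency, RankSVM

## 1 Introduction

The aim of bipartite ranking is to find a score that orders positive instances ahead of negative ones. A standard method is the ranking support vector machine, or RankSVM, which minimizes a penalized pairwise hinge loss over a reproducing kernel Hilbert space (Herbrich et al. 2000, Joachims 2002, Brefeld and Scheffer 2005).

Uematsu and Lee (2017) showed that the minimal hinge risk can be approached by integer-valued functions, which tie instances with different likelihood ratios. Gao and Zhou (2015) also proved that the hinge loss is not consistent with the AUC. These results concern the loss rather than the algorithm. The AUC is discontinuous at a step function, since an arbitrarily small perturbation decides the order within every step. Fitted functions that converge to a step function may therefore rank better than it, worse than it, or optimally.

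There is empirical evidence that the distinction matters. In the Movie-Lens experiments of Uematsu and Lee, the hinge loss was clearly inferior to the logistic loss with stumps, but comparable with Gaussian kernels. They asked for a systematic account of how the Gaussian bandwidth and the polynomial degree affect the granularity of the ranking.

We give such an account for large samples. We introduce a functional $\beta$ of the optimal ROC curve, called the barrier, and bound the limiting excess ranking risk of the RankSVM above and below in terms of it. This yields a necessary and sufficient condition for consistency of the algorithm at a given distribution. Over the range of tuning considered, the condition and the bounds do not depend on the bandwidth, the degree or the penalty. The proofs do not use the limit of the fitted scores. They use the set of pairs that violate the margin, which records the order of the scores however close together they are.

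Section 2 describes the setting and defines the barrier. Section 3 contains the main results, and Section 4 relates them to earlier work. The normal model is treated in Section 5, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Support vector ranking

### 2.1 Basic setting

Let $X\sim P$ and $X'\sim Q$ be independent positive and negative instances, with $P\ne Q$. Their Lebesgue densities $g_+$ and $g_-$ are positive on $\mathcal X\subset\mathbb R^d$ and zero elsewhere. Write $L=g_+/g_-$ and $\Delta f=f(X)-f(X')$. The ranking risk and the hinge risk are
$$R_0(f)=\Pr(\Delta f<0)+\tfrac12\Pr(\Delta f=0),\qquad R_l(f)=E(1-\Delta f)_+ .$$
Their infima over measurable $f$ are $R_0^*$ and $R_l^*$. The excess ranking risk $\mathcal E(f)=R_0(f)-R_0^*$ is the shortfall in AUC.

Given independent samples of sizes $n_+$ and $n_-$, let $\hat E$ denote the average over all positive-negative pairs, and let $n=\min(n_+,n_-)\to\infty$. The RankSVM is
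$$\hat f_n=\arg\min_{f\in\mathcal H}\ \hat E(1-\Delta f)_++\lambda\|f\|_{\mathcal H}^2,\qquad\lambda>0 .$$
Throughout, we assume one of the following conditions.

**(G)** The kernel is $\exp(-|x-x'|^2/2\sigma^2)$, where $\sigma$ is bounded above, $\lambda\sigma^{-d}\to0$ and $\{\sigma^{-2}+\log(1/\lambda)\}^d/n\to0$.

**(P)** The kernel is $(1+x\cdot x')^m$, where $m\to\infty$, $m^d/n\to0$ and $\lambda\to0$. Also $\int e^{c|x|}d(P+Q)<\infty$ for some $c>0$.

The parameters may depend on the data, in which case the limits are in probability. For example, (G) allows any fixed bandwidth with $\lambda=n^{-r}$, for any $r>0$.

Let $\nu=(P+Q)/2$. Since $\nu$ has no atoms, there is a function $z:\mathcal X\to(0,1)$, uniform under $\nu$, such that $L$ is a non-decreasing function of $z$. Then $dP=p\,d\nu$ and $dQ=q\,d\nu$, where $p=p(z)$ is non-decreasing, $q=2-p$ and $L=p/q$. Comparing the two possible orders of each pair gives
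$$\mathcal E(f)=2\iint\{p(z(x))-p(z(y))\}_+\big\{I(f(x)<f(y))+\tfrac12I(f(x)=f(y))\big\}\,d\nu(x)\,d\nu(y).\tag{1}$$

Put $S_s=\{z>s\}$, $u(s)=P(S_s^c)$ and $v(s)=Q(S_s)$. The curve $(u,v)$ is the optimal ROC curve, expressed through the two error rates. Indeed,
$$\nu(F)=1-s\quad\text{implies}\quad P(F^c)\ge u(s),\quad Q(F)\ge v(s).\tag{2}$$

### 2.2 Step functions and the barrier

A *chain* is a finite sequence $\mathbf s=(s_1\le\dots\le s_K)$ in $[0,1]$. Set $s_0=0$ and $s_{K+1}=1$. As Uematsu and Lee (2017) showed, the hinge risk of $\sum_{k=1}^K I_{S_{s_k}}$ is
$$H(\mathbf s)=\sum_{k=0}^K u(s_{k+1})v(s_k).$$

**Definition.** The *barrier* is $\beta=\sup_s\beta(s)$, where
$$\beta(s)=\inf\{H(\mathbf s):\ \mathbf s\text{ contains }s\}-R_l^* .$$

Since $u+v\le1$, we have $0\le\beta\le1$. Moving a point of a chain from $s$ to $s'$ changes the sum by at most $2|s-s'|$, and sorting the points again can only decrease it, by the rearrangement inequality. Hence $\beta(s)$ is continuous.

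For a general $f$, let $U(t)=P(f\le t)$ and $V(t)=Q(f>t)$. Fubini's theorem gives
$$R_l(f)=\int_0^1\Sigma(t)\,dt,\qquad \Sigma(t)=\sum_{k\in\mathbb Z}U(t+k+1)V(t+k).\tag{3}$$

**Lemma 1.** *Fix $t$ and $\eta\in(0,1)$. Write $F_k=\{f>t+k\}$, $U_k=U(t+k)$ and $V_k=V(t+k)$. Let*
$$i=\max\{k:U_k\le\eta\},\qquad j=\min\{k\ge i:V_k\le\eta\},\qquad J=\{i,\dots,j\}\cup\{0\}.$$
*Then $|J|\le\Sigma(t)/\eta^2+2$, and with $s=\nu(f\le t)$,*
$$R_l^*+\beta(s)\le R_l\Big(\sum_{k\in J}I_{F_k}\Big)\le\sum_{k=i}^{j-1}U_{k+1}V_k+3\eta .$$

*Proof.* Each term in the last sum exceeds $\eta^2$, which bounds $|J|$. If $J=\{k_1<\dots<k_r\}$, the risk in the middle equals $U_{k_1}+\sum_hU_{k_{h+1}}V_{k_h}+V_{k_r}$. Apart from the displayed sum, this has at most three terms, each at most $\eta$. By (2), replacing each $F_k$ by the set $S_{s'}$ of equal $\nu$-measure does not increase the risk. It produces a chain containing $s$. □

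It follows that $R_l^*=\inf H$. Moreover, this infimum and the one defining $\beta(s)$ change by at most $3\eta$ when restricted to chains with at most $2/\eta^2+2$ points.

## 3 Limiting ranking risk of the RankSVM

### 3.1 Toy example

Let $\theta=2-\sqrt2$, $0\le\epsilon\le1/25$ and $\ell(y)=(1-\epsilon)y+\epsilon/2$. Define densities on $(-1,1)$ by
$$g_+(y)=g_-(-y)=\theta,\qquad g_-(y)=g_+(-y)=\theta\{1-\theta\ell(y)\},\qquad 0<y<1.\tag{4}$$
The likelihood ratio is strictly increasing.

On the block $(0,1)\times(-1,0)$ put $\pi(x,x')=(1-\epsilon)I(x-x'<1)+\epsilon/2$, and put $\pi=1$ elsewhere. Direct integration shows that the two marginals of $\pi\,dP\,dQ$ coincide. A function with finite hinge risk is integrable here, so $E[\pi\Delta f]=0$ and
$$R_l(f)=E\pi+E\big[(1-\pi)(1-\Delta f)_++\pi(\Delta f-1)_+\big].\tag{5}$$

Thus $I(x>0)$ minimizes $R_l$. For $\epsilon>0$ it is the only minimizer up to a constant, because (5) forces $\Delta f=1$ on the block. Its excess ranking risk is $(1-\epsilon)\theta^3/6>0.032$.

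On the other hand, by (5), the function with steps at $y-1$ and $y$ has excess hinge risk $\epsilon\theta^2y(1-y)$. Hence $\beta\le\epsilon/10$. The barrier can be arbitrarily small even though the unique minimizer ranks poorly.

### 3.2 Balanced sequences

For a ranking function $f$, define
$$a(x)=Q\{f>f(x)-1\},\qquad b(x)=P\{f<f(x)+1\}.$$
These are the fractions of pairs violating the margin when $x$ is a positive and a negative instance, respectively. Let
$$M=\Pr(\Delta f<1)=\int a\,dP=\int b\,dQ,\qquad \Lambda(F)=\int_Fb\,dQ-\int_Fa\,dP .$$
The signed measure $\Lambda$ satisfies $\Lambda(\mathcal X)=0$ and $|\Lambda(F)|\le2\nu(F)$. Set
$$\delta(f)=\max\Big\{\sup_s|\Lambda(S_s)|,\ R_l^*-M\Big\}.$$
We say that $f$ has *no ties* if $\nu(f=t)=0$ for all $t$. A sequence $f_n$ is *balanced* if its members have no ties and $\delta(f_n)\to0$.

The following theorem, proved in the Appendix, is the only place where the kernel enters.

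**Theorem 1.** *With probability tending to one, $\hat f_n$ has no ties. Moreover $\delta(\hat f_n)\to0$ in probability.*

Every subsequence of $\hat f_n$ thus has a further subsequence that is almost surely eventually balanced. It therefore suffices to prove the bounds below for deterministic balanced sequences. We often suppress the index $n$.

The next lemma links $f$ to the barrier. With $S=S_s$, let
$$D(s)=\min_{y,y'\in[0,1]}\Big\{\int_S(a-y)_+dP+\int_{S^c}(y-a)_+dP+\int_{S^c}(b-y')_+dQ+\int_S(y'-b)_+dQ\Big\}.$$
This measures how far $a$ and $b$ are from separating $S$ from its complement. It is 2-Lipschitz in $s$.

**Lemma 2.** *For every $f$ and every chain,*
$$H(\mathbf s)\ge M+\sum_{k=1}^K\{D(s_k)+\Lambda(S_{s_k})\}.$$
*Consequently, along a balanced sequence, $M\to R_l^*$ and $\limsup_n\sup_sD(s)\le\beta$.*

*Proof.* Let $A(u)$ be the maximum of $\int_Fa\,dP$ over sets with $P(F)=u$. Let $B(v)$ be the maximum of $\int_{F'}b\,dQ$ over sets with $Q(F')=v$. For any such sets,
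$$\int_Fa\,dP+\int_{F'}b\,dQ-M=E\big[I(\Delta f<1)\{I_F(X)+I_{F'}(X')-1\}\big]\le P(F)Q(F').\tag{6}$$
Hence $uv\ge A(u)+B(v)-M$. Summing along the chain and using $A(1)=B(1)=M$ gives
$$H(\mathbf s)\ge M+\sum_{k=1}^K\{A(u(s_k))+B(v(s_k))-M\}.$$
Now $A(u)=\min_y\{yu+\int(a-y)_+dP\}$, and similarly for $B$. Subtracting $\int_{S^c}a\,dP$ and $\int_Sb\,dQ$ from these two formulas shows that
$$A(u(s))+B(v(s))-M=D(s)+\Lambda(S_s).$$
This proves the inequality.

Fix a chain, let $n\to\infty$, and then take the infimum over chains. This gives $\limsup M\le R_l^*$ and $\limsup D(s)\le\beta(s)$. The Lipschitz property makes the bound by $\beta$ uniform in $s$. □

### 3.3 Upper bound

**Theorem 2.** *With the right-hand side read as $o_p(1)$ when $\beta=0$,*
$$\mathcal E(\hat f_n)\le4\beta\log^2(e/\beta)+o_p(1).$$

*Proof.* We may assume $\beta<1$. Fix $\beta'\in(\beta,1)$. By Lemma 2, eventually $\sup_sD(s)+2\delta\le\beta'$.

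*Step 1.* We show that for every $c>0$,
$$\int_{L\le c}(b/c-a)_+\,dP+\int_{L>c}(ca-b)_+\,dQ\le\beta'.\tag{7}$$

Consider the set of $s$ for which some minimizer in $D(s)$ has $y'\le cy$, and the set for which some minimizer has $y'\ge cy$. These sets are closed, cover $[0,1]$, and contain $0$ and $1$ respectively, so they intersect. Since the minimizers form a convex set, some $s$ has a minimizer with $y'=cy$.

Put $w=\min(q,p/c)$ and
$$N(F)=\int_{F^c}w(b-ca)_+\,d\nu+\int_Fw(ca-b)_+\,d\nu .$$
From $b-ca=(b-y')+c(y-a)$ we get $N(S_s)\le D(s)$. The left side of (7) is $N(S')$ with $S'=\{L>c\}$. Since $(L-c)(I_{S_s}-I_{S'})\le0$,
$$N(S')-N(S_s)=\int w(b-ca)(I_{S_s}-I_{S'})\,d\nu\le\int\min(1,L/c)(I_{S_s}-I_{S'})\,d\Lambda .$$
Write $\min(1,L/c)=\int_0^1I(L>c\tau)\,d\tau$. Up to sign, the last integrand is then an average of indicators of intervals in $z$. Its integral is at most $2\delta$, which proves (7).

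*Step 2.* We show that each threshold of $f$ is nearly optimal for some pair of costs. Fix $t$ with $U(t)V(t)>0$. Let
$$F=\{f>t\},\qquad a_0=V(t-1)\ge V(t),\qquad b_0=U(t+1)\ge U(t).$$
On $F$ we have $a\le a_0$ and $b\ge b_0$, and on $F^c$ the reverse inequalities hold. Also,
$$a_0U(t)+b_0V(t)-\min_s\{a_0u(s)+b_0v(s)\}=\int_F(b_0/L-a_0)_+\,dP+\int_{F^c}(a_0L-b_0)_+\,dQ.\tag{8}$$

For $\tau>0$, taking $c=b_0/(a_0+\tau)$ in (7) yields
$$P(F\cap\{b_0/L-a_0\ge\tau\})\le\beta'/\tau .$$
Hence the part of the first integral in (8) where $L>\beta'$ is at most
$$\int_0^{1/\beta'}\min(1,\beta'/\tau)\,d\tau=\beta'\{1+2\log(1/\beta')\}.$$
The remaining part is at most
$$\int_{L\le\beta'}b\,dQ\le\int_{L\le\beta'}a\,dP+\delta\le\beta'+\delta .$$
The second integral is treated in the same way, taking $c=(b_0+\tau)/a_0$ and splitting at $L=1/\beta'$. So (8) is at most
$$\gamma=4\beta'\log(e/\beta')+2\delta .$$

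*Step 3.* The ray from the origin through $(U,V)=(U(t),V(t))$ meets the optimal curve at a point $(u,v)=k(U,V)$, where $k\le1$ by (2). Step 2 gives
$$UV-uv\le2(1-k)UV\le(1-k)(a_0U+b_0V)\le\gamma.\tag{9}$$
Parametrize both curves by $\alpha=\log(U/V)\in\mathbb R$. As $f$ has no ties,
$$R_0(f)=\int V\,dU=\frac12\int(V\,dU-U\,dV)=\frac12\int UV\,d\alpha ,$$
and likewise $R_0^*=\frac12\int uv\,d\alpha$. Since $UV\le e^{-|\alpha|}$, for $\gamma\le1$ we obtain
$$\mathcal E(f)\le\frac12\int\min(\gamma,e^{-|\alpha|})\,d\alpha=\gamma\log(e/\gamma)\le\gamma\log(e/\beta').$$
The last bound is trivial for $\gamma>1$. Let $n\to\infty$ and then $\beta'\downarrow\beta$. □

**Remark 1.** Inequality (9) holds at every threshold, so the barrier controls the whole ROC curve of the RankSVM as well as its area.

### 3.4 Lower bound and consistency

In this subsection $L$ has a continuous distribution. Equivalently, $p$ is strictly increasing.

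**Theorem 3.** *If $\beta>0$, there is a constant $c>0$, depending only on $P$ and $Q$, such that $\Pr\{\mathcal E(\hat f_n)\ge c\}\to1$. If $g_+/(g_++g_-)$ has a density bounded by $C_0$ under $\nu$, one can take $c=\beta^6/(2\cdot10^6C_0)$.*

*Proof.* For $f$ without ties, $s(t)=\nu(f\le t)$ is continuous and takes every value in $(0,1)$. Let
$$\omega=\sup_t\nu(\{f>t\}\setminus S_{s(t)}).$$
Then $|\Lambda(f>t)|\le4\omega+\delta$ for all $t$. Suppose that $4\omega+\delta<\zeta<1/2$. Fix $t$, and use the notation of Lemma 1 with $\eta=\sqrt{2\zeta}$.

We first bound the number of indices. By definition,
$$\Lambda(F_k)=E\big[I(\Delta f<1)\{I_{F_k}(X')-I_{F_k}(X)\}\big].$$
Every pair with $X\notin F_k$ and $X'\in F_k$ has $\Delta f<1$. A pair with $X\in F_k$ and $X'\notin F_k$ can have $\Delta f<1$ only if $X\notin F_{k+1}$ and $X'\in F_{k-1}$. Thus
$$\Lambda(F_k)\ge U_kV_k-(U_{k+1}-U_k)(V_{k-1}-V_k).$$
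For $i<k<j$ we have $U_kV_k>2\zeta$. The two increments then have product greater than $\zeta$, and hence sum greater than $2\sqrt\zeta$. So there are at most $\zeta^{-1/2}$ such indices.

Next, (6) is an equality for $F=F_{k+1}^c$ and $F'=F_k$. Summing these equalities and discarding two non-positive end terms gives
$$\sum_{k=i}^{j-1}U_{k+1}V_k\le M+\sum_{k=i}^j\Lambda(F_k)\le M+\sqrt\zeta+2\zeta .$$
Since $t$ is arbitrary, Lemma 1 shows that $\beta\le M-R_l^*+7\sqrt\zeta$. Along a balanced sequence, therefore, $\liminf4\omega\ge\beta^2/49$.

Eventually $\omega>h:=\beta^2/200$. For some $t$, with $s=s(t)$, both $S_s\setminus\{f>t\}$ and $\{f>t\}\setminus S_s$ then have measure at least $h$. Every pair drawn from these two sets is misordered, so (1) gives
$$\mathcal E(f)\ge2h\min_{h\le s\le1-h}\int_{s-h}^s\{p(y+h)-p(y)\}\,dy>0 .$$
Under the density bound, $p(y+h)-p(y)\ge2h/C_0$, and the right side is at least $4h^3/C_0$. □

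We can now characterize consistency.

**Theorem 4.** *The following are equivalent.*

*(i) $\mathcal E(\hat f_n)\to0$ in probability.*

*(ii) $\beta=0$.*

*(iii) Some minimizer of $R_l$ also minimizes $R_0$.*

*Among the pairs $(P,Q)$ on $\mathcal X$ with continuously distributed likelihood ratio, these conditions fail on a set that is open and dense in total variation.*

*Proof.* Theorems 2 and 3 give the equivalence of (i) and (ii).

Suppose $f$ minimizes both risks. By (1) it has no ties. By Lemma 1, $\Sigma(t)\ge R_l^*+\beta(s(t))$. Since $\Sigma$ has period one, (3) shows that $\beta(s(t))=0$ for almost every $t\in\mathbb R$. Continuity gives (ii).

Now assume (ii). We use the following fact: the number of points that a chain with $H\le2$ places in a given compact subinterval of $(0,1)$ is bounded, because $H\ge\sum_ku(s_k)v(s_k)$.

Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$. Choose a chain through $r_j$ with $H\le R_l^*+1/n$, and let $h_{jn}$ be its step function on $(0,1)$, shifted to vanish at $1/2$. The functions $h_n=\sum_j2^{-j}h_{jn}$ are non-decreasing and locally uniformly bounded. By convexity, $R_l(h_n\circ z)\le R_l^*+1/n$. Helly's theorem gives a pointwise subsequential limit $h$, and $h\circ z$ minimizes $R_l$ by Fatou's lemma. The function $h$ increases by at least $2^{-j}$ across $r_j$, so it is strictly increasing. This proves (iii).

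For the last assertion, note that
$$u(s)=\max_{0\le y\le2}\Big\{ys-\int(y\,d\nu-dP)_+\Big\},\qquad v(s)=1-2s+u(s).$$
Both depend continuously on $(P,Q)$, uniformly in $s$. Chains of bounded length suffice up to an error $3\eta$, so $\beta$ is continuous in $(P,Q)$. Hence $\{\beta>0\}$ is open.

To prove density, take a minimizing sequence of chains. Each has a bounded number of points in $[1/4,3/4]$, so some open subinterval $\mathcal I$ is avoided by infinitely many of them. Keep $\nu$ fixed, and on $\mathcal I$ replace $p$ by $(1-\epsilon)p+\epsilon\bar p$, where $\bar p$ is its mean on $\mathcal I$. The new $p$ is strictly increasing. The functions $u$ and $v$ are unchanged outside $\mathcal I$ and strictly larger inside it. Thus $R_l^*$ is unchanged. The risk of every chain through a fixed $s\in\mathcal I$ rises by at least $v(s)$ times the increase in $u(s)$. Hence $\beta>0$ for every small $\epsilon>0$. □

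Returning to the toy example shows that Theorem 2 is sharp up to its logarithmic factor. The proof is in the Appendix.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for the densities (4) with $0<\epsilon\le1/25$,*
$$c\,\epsilon-o_p(1)\le\mathcal E(\hat f_n)\le C\epsilon\log^2(1/\epsilon)+o_p(1).$$
*Since $\beta\le\epsilon/10$, the bound in Theorem 2 cannot be replaced by any function that is $o(\beta)$.*

**Remark 2.** Under (G) with $n\lambda\to\infty$, the usual uniform law over the ball of radius $\lambda^{-1/2}$ gives $R_l(\hat f_n)\to R_l^*$ in probability. By (5), a centered version of $\hat f_n$ then converges in $L^1$ to $I(x>0)$. The scores converge to a function with excess ranking risk above $0.032$, while their own excess risk is of order nearly $\epsilon$.

## 4 Comments on related results

The integer-valued structure of hinge risk minimization and the formula for $H$ are due to Uematsu and Lee (2017). Gao and Zhou (2015) call a loss consistent if every sequence minimizing the surrogate risk also minimizes the ranking risk. The hinge loss is listed as inconsistent in this sense in the survey of Yang and Ying (2022). Menon and Williamson (2016) study optimal scorers for general losses, and Mao et al. (2025) give further negative results for the hinge loss. Such statements do not determine the behavior of the sequence that an algorithm produces. The densities (4) with $\epsilon=0$ show the difference: the loss is inconsistent there, but $\beta=0$ and the RankSVM is consistent.

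Clémençon et al. (2008) and Lei and Shi (2023) obtain positive results for the hinge loss, the latter with Gaussian kernels. They work with ranking rules $h(x,x')$, which need not be differences of scores. Their calibration inequalities therefore do not establish consistency of the estimator studied here.

Several ideas in our proofs come from elsewhere. The functional $H$ is a nearest-neighbor energy of Frenkel–Kontorova type, and $\beta(s)$ is its Peierls barrier (Aubry and Le Daeron 1983). The equivalence of (ii) and (iii) in Theorem 4 parallels the criterion of Mather (1986) for invariant circles of twist maps. Weights with equal marginals, as in (5), are the circulations dual to hinge-type ranking problems on graphs (Gupte et al. 2011). Studying a support vector machine through its subgradients follows Steinwart (2003). The new element is the link between the barrier and the AUC of the fitted function.

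## 5 Illustration in the normal model

Let $P=N(\mu,1)$ and $Q=N(-\mu,1)$, so that $R_0^*=\Phi(-\sqrt2\mu)$. The barrier depends only on the optimal ROC curve. The conclusions therefore extend to multivariate normal classes with a common covariance matrix and Mahalanobis distance $2\mu$. The next theorem is proved in the Appendix.

**Theorem 6.**

*(i) For every $k$ there is a constant $C_k$ such that, for each sufficiently large $\mu$, as $n\to\infty$,*
$$R_0(\hat f_n)\le(1+C_k\mu^{-k})R_0^*+o_p(1).$$

*(ii) Let $f_\mu$ be non-decreasing and integer-valued, with $R_l(f_\mu)/R_l^*\to1$ as $\mu\to\infty$. Then $R_0(f_\mu)/R_0^*\to\sinh1$.*

*(iii) For all sufficiently small $\mu>0$, the RankSVM is inconsistent.*

For well separated classes, the optimal step function thus makes about 17.5% more errors than the optimal ranking, and the RankSVM avoids essentially all of this excess.

For $\mu=1$, Uematsu and Lee (2017) computed an excess ranking risk of $0.0104$ for the step function. They found two limiting sequences of jumps, one through $0$ and one through $\pm0.3754$. Evaluating $H$ at their tabulated values gives $0.19459$ for both. This suggests that $\beta\le10^{-5}$, in which case Theorem 2 would bound the excess of the RankSVM by $0.0063$. This calculation is only indicative, since two chains do not bound $\beta$.

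## 6 Conclusion and discussion

With Gaussian and polynomial kernels, the steps of the population minimizer describe the values of the fitted scores but not their order. The order is controlled by the barrier. For a continuously distributed likelihood ratio, the RankSVM is consistent exactly when the barrier vanishes. Generically it does not vanish, and then no choice of bandwidth, degree or penalty within (G) or (P) restores consistency. When the barrier is small, the loss of AUC is almost proportionally small.

Several questions remain open. We do not know whether the logarithmic factor in Theorem 2 is necessary, and we have not optimized the exponent in Theorem 3. We have not determined whether $\beta>0$ at every separation in the normal model. Finally, Theorem 1 does not cover non-analytic kernels, or tuning so extreme that the fit interpolates the data. The bounds apply unchanged to any other method that produces balanced sequences.

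## Appendix

### Proof of Theorem 1

*Step 1: optimality.* Write $f=\hat f_n$. Comparison with the zero function gives $\hat E(1-\Delta f)_++\lambda\|f\|^2\le1$. The subgradient condition provides weights $\hat\pi\in[0,1]$ on the training pairs, equal to $1$ where $\Delta f<1$ and to $0$ where $\Delta f>1$, such that
$$\hat E[\hat\pi\Delta h]=2\lambda\langle f,h\rangle\qquad\text{for all }h\in\mathcal H.\tag{10}$$

There is a fixed dense subset of $L^1(\nu)$ on which $\lambda\|h\|^2\to0$. Under (P), take the polynomials, since each monomial of degree at most $m$ has norm at most one. Under (G), take the functions whose Fourier transform $\tilde h$ is smooth and compactly supported, since
$$\|h\|^2=c_d\,\sigma^{-d}\int|\tilde h(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi .$$
The right side of (10) is at most $2\sqrt\lambda\|h\|$ in absolute value. Approximating an indicator by such an $h$ and using the law of large numbers, we obtain, for every fixed measurable $S$,
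$$\hat E[\hat\pi\Delta I_S]=o_p(1).\tag{11}$$

*Step 2: no ties.* Choose $S$ with $P(S)-Q(S)=\tau>0$. Let $\Omega$ be a ball about the origin, of radius $r$, with $P(\Omega^c)+Q(\Omega^c)<\tau/2$. If $f$ oscillates by less than one on $\Omega$, then $\hat\pi=1$ on all pairs in $\Omega$, and the left side of (11) is at least $\tau/2-o_p(1)$. So with probability tending to one, the oscillation is at least one. Then $f$ is a nonconstant real-analytic function, and its level sets are null.

*Step 3: the order generalizes.* We claim that for fixed $S$,
$$\sup_t\big|\hat P(S\cap\{f>t\})-P(S\cap\{f>t\})\big|=o_p(1),\tag{12}$$
where $\hat P$ is the empirical measure, and likewise for $Q$. The positivity sets of polynomials of degree at most $m$ have VC dimension $O(m^d)$. This proves (12) under (P).

Under (G), choose deterministic integers $m\to\infty$ with $m^d=o(n)$ and $\sigma^{-2}+\log(1/\lambda)=o_p(m)$. The function $f$ extends to an entire function satisfying
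$$|f(\zeta)|\le\|f\|\exp(|\operatorname{Im}\zeta|^2/\sigma^2)$$
(Steinwart and Christmann 2008, Section 4.4). Fix $\rho\ge4$. With probability tending to one, $|f|\le2^m$ on the complex ball of radius $\rho r$. By Cauchy's estimates along complex lines, the Taylor polynomial $h$ of degree $m$ then satisfies $|f-h|\le\varepsilon:=(2/\rho)^m$ on $\Omega$. By Step 2, for large $m$ we have $\sup_\Omega|h-t|\ge1/4$ for all $t$.

We use the Remez inequality of Brudnyi and Ganzburg (1973). For a polynomial $g$ of degree at most $m$, a convex body $\Omega\subset\mathbb R^d$ and a subset $F$ of positive volume, it states that
$$\sup_\Omega|g|\le(4d|\Omega|/|F|)^m\sup_F|g|.$$
Applied to $g=h-t$, it shows that $\{x\in\Omega:|h-t|\le\varepsilon\}$ has volume at most $32d|\Omega|/\rho$.

Within $\Omega$, the set $\{f>t\}$ lies between $\{h>t+\varepsilon\}$ and $\{h>t-\varepsilon\}$. These two sets obey the uniform law of large numbers. By absolute continuity, their probabilities differ uniformly little when $\rho$ is large. Letting $\rho\to\infty$ and then $r\to\infty$ proves (12).

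*Step 4: conclusion.* We have $I(\Delta f<1)\le\hat\pi\le I(\Delta f\le1)$ and $\Pr(\Delta f=1)=0$. Apply (12) in each variable in turn. For fixed $S$ and $S'$, this gives
$$\hat E[\hat\pi I_S(X)I_{S'}(X')]=E[I(\Delta f<1)I_S(X)I_{S'}(X')]+o_p(1).$$
By (11), $\Lambda(S_s)=o_p(1)$ for each $s$. The convergence is uniform because $s\mapsto\Lambda(S_s)$ is 2-Lipschitz.

Also $M=\hat E\hat\pi+o_p(1)$, and (10) with $h=f$ gives
$$\hat E\hat\pi=\hat E(1-\Delta f)_++2\lambda\|f\|^2\ge\hat E(1-\Delta f)_+ .$$
Formula (3), the bound on $|J|$ and the upper bound in Lemma 1 also hold for the empirical measures. So there is a sum of at most $\eta^{-2}+2$ indicators $I(f>t+k)$ whose empirical hinge risk is at most $\hat E(1-\Delta f)_++3\eta$. By (12), its true hinge risk differs from its empirical one by $o_p(1)$. Hence $R_l^*\le M+3\eta+o_p(1)$ for every $\eta>0$. □

### Proof of Theorem 5

The upper bound follows from Theorem 2. For the lower bound, fix $\epsilon$ and a balanced sequence. With $g=I(x>0)$,
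$$E[I(\Delta f<1)(1-\Delta g)]=M+\Lambda((0,1))\to R_l^*=E(1-\Delta g).$$
The variable $1-\Delta g$ is zero on the block and at least one elsewhere. So the pairs outside the block with $\Delta f\ge1$ have probability $o(1)$.

For $y\in(0,1)$, let $r_1(y)$ be the Lebesgue quantile rank of $f(y)$ among the values of $f$ on $(0,1)$. Let $r_2(y)$ be that of $f(y-1)$ among the values on $(-1,0)$. Both maps preserve Lebesgue measure. There is a non-decreasing $T_1:[0,1]\to[0,1]$ such that, almost everywhere,
$$f(y)-f(y'-1)\ge1\iff r_2(y')\le T_1(r_1(y)).$$
Let $T_2$ be its generalized inverse. Up to errors that are $o(1)$ in $L^1$,
$$a(y)=1-\theta T_1(r_1(y)),\qquad b(y-1)=1-\theta\{1-T_2(r_2(y))\},\qquad b(y)=a(y-1)=1 .$$
Since $\delta\to0$, it follows that $\int_0^sT_i(r_i(y))\,dy=\int_0^s\ell+o(1)$ uniformly in $s$, for $i=1,2$. Therefore
$$D_i(s):=\int_0^s(\ell-T_i)=\int_0^1|T_i(r_i(y))-T_i(s)|\,I\{s\text{ is between }y\text{ and }r_i(y)\}\,dy+o(1).\tag{13}$$

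Young's inequality states that $\int_0^sT_1+\int_0^{s'}T_2\ge ss'$, with equality when $s'=T_1(s)$. As $\int_0^s\ell=s^2/2+\epsilon s(1-s)/2$, we get
$$D_1(s)+D_2(s)\le\epsilon s(1-s),\qquad D_1(s)+D_2(T_1(s))\ge\epsilon s(1-s)/2.\tag{14}$$

By (13), $D_i\ge-o(1)$. The first inequality in (14) then gives $|\int_0^s(T_i(y)-y)\,dy|\le\epsilon/8+o(1)$. If $|T_i(s)-s|=h$ at some point, monotonicity makes this integral change by at least $h^2/2$ over an adjacent interval. So eventually $|T_i(s)-s|\le\sqrt\epsilon$ for all $s$, and $D_i$ is $2\sqrt\epsilon$-Lipschitz.

Let $s$ and $\tau$ be independent and uniform on $[1/4,3/4]$ and $[0,\sqrt\epsilon/100]$. The second inequality in (14) gives
$$D_1(s)+D_2(T_1(s)+\tau)\ge3\epsilon/32-\epsilon/50\ge\epsilon/16 .$$
Both $s$ and $T_1(s)+\tau$ lie in $[0,1]$ and have density at most $402$. Put $\rho_i^2=\int_0^1(r_i(y)-y)^2dy$. Taking expectations and using (13),
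$$\frac\epsilon{16}\le402\sum_{i=1}^2\int_0^1D_i+o(1)\le402\sum_{i=1}^2(\rho_i^2+2\sqrt\epsilon\,\rho_i)+o(1).$$
Hence eventually $\rho_1^2+\rho_2^2\ge c'\epsilon$ for an absolute constant $c'>0$.

Finally, the pairs within each half of $(-1,1)$ contribute to (1) the amount
$$\theta^3(1-\epsilon)\iint(y-y')_+I\{r_i(y)<r_i(y')\}\,dy\,dy'=\theta^3(1-\epsilon)\rho_i^2/2 .$$
This proves the lower bound. □

### Proof of Theorem 6

Index thresholds by $y\in\mathbb R$, so that $u(y)=\Phi(y-\mu)$ and $v(y)=\Phi(-y-\mu)$. Let $\kappa=e^{-\mu^2}/(2\pi\mu)$. As $\mu\to\infty$, Mills' ratio gives $R_0^*\sim\sqrt\pi\kappa$ and
$$u(y')v(y)\sim(\kappa/\mu)\exp\{\mu(y'-y)-(y^2+y'^2)/2\},\tag{15}$$
uniformly on bounded sets. For $|y|,|y'|\le\mu/2$, the two sides agree up to constant factors.

(i) We construct weights with almost equal marginals, by the usual order-by-order method for almost invariant curves. Put $\varepsilon=\mu^{-2}$, $\bar x=(x+x')/2$ and $w=\mu(x-x')$. The density of $(\bar x,w)$ is $\kappa\exp(-\bar x^2+w-\varepsilon w^2/4)$.

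Let $\chi=\sum_{j=0}^k\varepsilon^j\chi_j$. The $\chi_j$, chosen below, are smooth and constant outside a compact set, and $\chi_0>0$. For large $\mu$,
$$G:=\{w<\chi(\bar x/\mu)\}=\{x<T(x')\},$$
where $T$ is an increasing homeomorphism and $\mu(T(y)-y)$ lies between two positive constants. Define
$$\Gamma(y)=E\big[I_G\{I(X'>y)-I(X>y)\}\big]\le u(y)v(y).$$
A pair straddles $y$ when $\bar x=y+w\tau/\mu$ with $|\tau|<1/2$. With $\xi=y/\mu$, this substitution gives $\Gamma(y)=-(\kappa/\mu)e^{-y^2}\Psi(\xi,\varepsilon)$, where
$$\Psi(\xi,\varepsilon)=\int_{-1/2}^{1/2}\int_{-\infty}^{W}w\exp\{w(1-2\xi\tau)-\varepsilon w^2(\tau^2+\tfrac14)\}\,dw\,d\tau$$
and $W$ solves $W=\chi(\xi+\varepsilon W\tau)$. By the implicit function theorem and dominated convergence, $\Psi$ is smooth for $|\xi|<1$ and small $\varepsilon\ge0$.

At $\varepsilon=0$,
$$\Psi(\xi,0)=\int_{-\infty}^{\chi_0(\xi)}e^w\,\frac{\sinh(\xi w)}{\xi}\,dw .$$
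This vanishes on $[-1/2,1/2]$ if we take $\chi_0(\xi)=\operatorname{artanh}(\xi)/\xi$ there. For $j\ge1$, the coefficient of $\varepsilon^j$ in $\Psi$ is
$$\chi_j(\xi)\,e^{\chi_0(\xi)}\,\frac{\sinh(\xi\chi_0(\xi))}{\xi}$$
plus a smooth function determined by $\chi_0,\dots,\chi_{j-1}$. The factor multiplying $\chi_j$ is positive. So we can choose $\chi_1,\dots,\chi_k$ successively to cancel these coefficients on $[-1/2,1/2]$. By Taylor's theorem and (15),
$$|\Gamma(y)|\le\eta\,u(y)v(y)\quad\text{for }|y|\le\mu/2,\qquad\text{with }\eta=C\mu^{-2k-2}.$$

Form $G'$ by deleting from $G$ the pairs with $x>x'$ and $\max(|x|,|x'|)>\mu/2$. The deleted pairs have probability $O(\kappa e^{-\mu^2/5})$. The corresponding function $\Gamma'$ is at least $\Gamma$, and it is non-negative for $|y|>\mu/2$. For a chain with step function $g$ and jumps $y_j$,
$$H\ge E[I_{G'}(1-\Delta g)]=\Pr(G')+\sum_j\Gamma'(y_j)\ge\Pr(G')-\eta H .$$
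Hence
$$\Pr(G)\le(1+\eta)R_l^*+O(\kappa e^{-\mu^2/5}).\tag{16}$$

Conversely, given any $y$, let $g$ have unit jumps at $y_j=T^j(y)$ for $j\in\mathbb Z$. Pairs with $\Delta g\le0$ lie in $G$, and pairs with $\Delta g\ge2$ lie outside it. Thus
$$R_l(g)=E[I_G(1-\Delta g)]=\Pr(G)+\sum_j\Gamma(y_j).$$
The terms with $|y_j|\le\mu/2$ sum to at most $\eta R_l(g)$. The function $uv$ is even and log-concave, so (15) shows that it decays at exponential rate at least $\mu/3$ beyond $\mu/2$. The other terms therefore sum to at most $O(\kappa e^{-\mu^2/5})$. Uniformly in $y$,
$$(1-\eta)R_l(g)\le\Pr(G)+O(\kappa e^{-\mu^2/5}).\tag{17}$$

Since $\chi_0(0)=1$, dominated convergence gives $\Pr(G)\sim e\sqrt\pi\kappa$. From (16), (17) and Lemma 1, we conclude that
$$R_l^*\sim e\sqrt\pi\kappa,\qquad\beta=O(\mu^{-2k-2}\kappa).$$
As $\log(1/\kappa)=O(\mu^2)$, the bound in Theorem 2 is $O(\mu^{2-2k})R_0^*$. Since $k$ is arbitrary, (i) follows.

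(ii) Summing over the intervals of constancy of $f_\mu$, with endpoints $y<y'$, we have
$$R_l(f_\mu)\ge\sum u(y')v(y),\qquad R_0(f_\mu)=\tfrac12\sum\{u(y')v(y)-u(y)v(y')\}.$$
Intersecting an interval with $[-N,N]$ can only decrease its term in the first sum. For an interval inside $[-N,N]$, put $h=\mu(y'-y)$. Treating $h\le\sqrt\mu$ and $h>\sqrt\mu$ separately in (15) gives, uniformly,
$$u(y')v(y)\ge(1-o(1))\,\kappa\min(e^h/h,\,3)\int_y^{y'}e^{-x^2}dx .$$

The function $e^h/h$ attains its minimum $e$ only at $h=1$, and $R_l(f_\mu)\sim e\sqrt\pi\kappa$. Let $N\to\infty$ slowly with $\mu$. Then intervals inside $[-N,N]$ with $h=1+o(1)$ must cover all but $o(1)$ of the measure $e^{-x^2}dx$. They contribute $(e+o(1))\sqrt\pi\kappa$ to the first sum, so the remaining intervals contribute $o(\kappa)$ to both sums. On the former intervals, (15) gives $u(y)v(y')\sim e^{-2}u(y')v(y)$. Therefore
$$R_0(f_\mu)\sim\tfrac12(1-e^{-2})\,e\sqrt\pi\kappa\sim\sinh(1)\,R_0^* .$$

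(iii) Let $\mu\to0$, and consider a chain whose $k$th jump is $y_k=1$. The terms of $H$ to the left of this jump sum to
$$u(1)+\sum_{j=1}^{k-1}\big[u(y_j)-u(y_{j+1})\{1-v(y_j)\}\big].$$
The ratio $u(y)/(1-v(y))$ is increasing in $y$ and tends to one at $y=-\mu^{-1/2}$, while $u(y_{j+1})\le\Phi(1)$. So the brackets with $y_j\ge-\mu^{-1/2}$ are non-negative for small $\mu$.

In the other brackets, $1-v(y_j)\le\tau:=\Phi(\mu-\mu^{-1/2})=o(\mu)$. Their sum is at least $\sum\{u(y_j)-\tau u(y_{j+1})\}\ge-\tau$. The terms to the right of the jump are treated symmetrically. With $\phi$ the standard normal density, we obtain
$$H\ge u(1)+v(1)-o(\mu)=1-2\mu\phi(1)-o(\mu).$$
On the other hand, $R_l^*\le u(0)+v(0)=1-2\mu\phi(0)+o(\mu)$. Thus $\beta>0$ for small $\mu$, and Theorem 3 applies. □
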